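# The Communication Complexity of High-Dimensional Decentralized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents hold least-squares losses on $\mathbb R^p$, with Hessians between $I$ and $\kappa I$ and normalized data, and want the minimizer of the average loss to squared error $\epsilon$. We show that over a broadcast channel this takes
$$\Theta\big(p\,(n+\sqrt{n\kappa})\ln(1/\epsilon)\big)$$
bits, provided that $\epsilon\le(n\kappa)^{-12}$ and that $p$ is at least a large fixed power of $1/\epsilon$.

The main result is the lower bound. It holds for every randomized interactive protocol, with no restriction on local computation, encoding, or the number of rounds. It therefore holds on every network.

A quantized incremental method attains the bound, for general smooth and strongly convex losses as well. The method can also be run by a single token performing a random walk. If the walk is symmetric and has a constant spectral gap, this costs only logarithmic factors more.

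## I. Introduction

Let $n\ge2$ agents be the nodes of a connected network. Their task is to compute
$$x^\star=\arg\min_{x\in\mathbb R^p}\ f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where only agent $i$ knows $f_i$. We ask how much communication this requires, over all possible algorithms.

**Assumption 1.** Each $f_i$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $f_i(0)-\min f_i\le\frac12$.

The last condition fixes the scale. It gives $\|x^\star\|\le1$ and $\|\nabla f_i(0)\|^2\le\kappa$. A *least-squares instance* is the special case
$$f_i(x)=\tfrac12\|A_ix-b_i\|^2,\qquad I\preceq A_i^{\mathsf T}A_i\preceq\kappa I,\qquad\|b_i\|\le1. \tag{2}$$

We use the broadcast, or blackboard, model. A *protocol* may use public and private coins. At each step, the public coins and the bits written so far determine whether to stop and, if not, who speaks. The speaker writes one bit, which is any measurable function of its data, its coins, and the earlier bits. At the end, agent 1 computes an output $\hat x$ from what it knows.

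A protocol is *$\epsilon$-accurate* on a class of instances if $\|\hat x-x^\star\|^2\le\epsilon$ with probability at least $2/3$ on each of them. Its *cost* is the supremum, over the class, of the expected number of bits. An algorithm on any network becomes a protocol when its messages are written on the blackboard. As usual, timing and the choice of addressee carry no free information.

### A. The literature

Mao et al. [1] proposed Walkman, which passes one token along a random walk. For least squares on well-connected graphs, they obtained a smaller bound on total communication than those of several gossip methods. Hendrikx [2] and Even [3] developed further token methods. Comparisons between particular methods leave open whether some different scheme communicates much less.

The published lower bounds that grow with $\sqrt\kappa$ restrict the algorithm. Those of [4], [5] limit the local operations. Those of [6]–[8] count oracle calls, and [6] gives $\Omega(n+\sqrt{n\kappa}\ln(1/\epsilon))$ gradient or proximal calls for small $\epsilon$. The closest result is due to He, Huang and Yuan [9]. Up to logarithmic factors, they identify the rate in our abstract as optimal among linear-span methods with independent unbiased compressors, and show that ADIANA [10] attains it.

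Bounds for unrestricted protocols begin with Tsitsiklis and Luo [11]. Alistarh and Korhonen [12] prove a bound of order $np\ln(1/\epsilon)$ for small $\epsilon$, and they leave the dependence on the condition number open. Vempala, Wang and Woodruff [13] prove an $\Omega(p^2)$ bound for solving linear systems exactly. Ghadiri et al. [14] add lower bounds that are logarithmic in the condition number.

### B. Contribution

**Theorem 1.** Let $n\ge2$, $\kappa\ge1$, and
$$0<\epsilon\le(n\kappa)^{-12},\qquad p\ge\epsilon^{-221}. \tag{3}$$
The least cost of an $\epsilon$-accurate protocol is
$$\Theta\big(p\,(n+\sqrt{n\kappa})\ln(1/\epsilon)\big),$$
both for least-squares instances and for all instances satisfying Assumption 1. The implied constants are absolute.

| Source | Lower bound for small $\epsilon$ | Applies to |
|---|---|---|
| [6] | $n+\sqrt{n\kappa}\ln\frac1\epsilon$ calls | gradient and proximal oracles |
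| [9] | $p(n+\sqrt{n\kappa})\ln\frac1\epsilon$ bits, up to logarithms | linear-span methods with unbiased compressors |
| [12] | $np\ln\frac1\epsilon$ bits | all point-to-point protocols |
| Theorem 1, under (3) | $p(n+\sqrt{n\kappa})\ln\frac1\epsilon$ bits | all protocols, even with broadcast |

*Table I. Lower bounds for problem (1) in high dimension.*

We also show that one random-walk token comes within logarithmic factors of this cost on well-connected graphs. So in the regime (3), and on such graphs, the communication pattern advocated in [1] is nearly optimal among all algorithms.

### C. Discussion

The term $p\sqrt{n\kappa}$ is the central point. It cannot be obtained by splitting the agents into two equal groups, because two parties need only $O(p\sqrt\kappa\ln(1/\epsilon))$ bits. Placing independent problems in known orthogonal subspaces does not give it either, since the messages then become shorter. We instead give each agent a random subspace of dimension $p/n$ in the common space. Although these subspaces are small, each stage of progress turns out to cost $\Omega(np)$ bits.

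The proof follows the posterior means of the agents' matrices as bits are written. It borrows two ideas. Inserting extra communication to keep posterior variances small is modeled on the clean-up step of Girish, Sinha, Tal and Wu [18]. Our rewriting of the normal equations uses the non-backtracking algebra behind the Ihara–Bass formula [19].

The upper bound is assembled from known tools, and its rate is expected from [9]. We prove it in order to have a bit count with no logarithmic loss.

There are three limitations. First, the exponents in (3) are large and have not been optimized. Some condition on $p$ is necessary, since in low dimension the agents can simply send their matrices. Second, we do not claim that the lower bound is attained on poorly connected graphs. Third, we count only communication, and our token decoder is not computationally efficient.

Section II derives the algorithm and §III analyzes it. Section IV proves the lower bound and can be read independently. Section V combines the two, and §VI concludes.

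## II. Derivation of the Algorithm

We start from the random gradient extrapolation method of Lan and Zhou [15] and quantize gradient differences, as in [16]. Write $\phi_i=f_i-\frac12\|\cdot\|^2$, which is convex with a $\kappa$-Lipschitz gradient. Let $\mathcal R_s$ round each coordinate, randomly and without bias, to one of the two nearest multiples of $s$. Its total variance is at most $ps^2/4$. Set
$$\alpha=\frac1{n+\sqrt{n\kappa}},\quad\beta=4\alpha\kappa,\quad J=\Big\lceil\frac{24}\alpha\Big\rceil,\quad s_k=2\sqrt{\frac{n\kappa}p}\;2^{-\lfloor k/J\rfloor}.$$

**Algorithm 1.** Agent $i$ stores $y_i$ and $h_i$. The shared state is $(x^k,\bar h^k)$. All of these start at $0$. At step $k=0,1,\dots$, an independent uniformly random agent $i=i_k$ performs
$$\begin{aligned}
&y_i\leftarrow\frac{x^k+\beta y_i}{1+\beta},\qquad q^k=\mathcal R_{s_k}\big(\nabla\phi_i(y_i)-h_i\big),\qquad h_i\leftarrow h_i+q^k,\\
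&\bar h^{k+1}=\bar h^k+\frac{q^k}n,\qquad x^{k+1}=\mathcal R_{\alpha s_k}\Big(\frac{x^k-\alpha(\bar h^{k+1}+q^k)}{1+\alpha}\Big).
\end{aligned}$$

Thus $\bar h^k$ is always the average of the $h_i$. On a broadcast channel, only $q^k$ is sent. On a network, the shared state travels as a token.

## III. Convergence

Put $\omega_k=n\kappa\,4^{-k/J}$, so that $\omega_k\le ps_k^2/4\le4\omega_k$.

**Lemma 1.** Under Assumption 1, for all $k\ge0$ and $K\ge J$,
$$\mathbb E\|x^k-x^\star\|^2=O(\alpha\omega_k),\quad\mathbb E\|\bar h^k+x^\star\|^2=O\Big(\frac{\omega_k}\alpha\Big),\quad\sum_{k<K}\frac{\mathbb E\|q^k\|^2}{s_k^2}=O(pK).$$

The proof is in Appendix A. We also use an elementary fact. Since $\omega_{k+1}\ge(1-\alpha/12)\omega_k$ and $\alpha\le1/n$, induction gives
$$a_0\le2A\omega_0,\quad a_{k+1}\le\Big(1-\frac1n\Big)a_k+\frac{A\omega_k}n\quad\Longrightarrow\quad a_k\le2A\omega_k. \tag{4}$$

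**Theorem 2.** Let Assumption 1 hold, with any $p\ge1$ and $\epsilon\in(0,1)$. Put
$$\mathcal C=p\,(n+\sqrt{n\kappa})\ln(n\kappa/\epsilon),\qquad\ell=\ln\big(n\kappa(1+\ln(1/\epsilon))\big).$$
Algorithm 1 has $\epsilon$-accurate implementations with the following costs:

1. $O(\mathcal C)$ on a broadcast channel.
2. $O(\mathcal C\ell)$ with one random-walk token on the complete graph.
3. $O(\mathcal C\ell^2/(1-\lambda))$ with one token following a symmetric transition matrix whose second largest eigenvalue modulus is $\lambda<1$.

In 2 and 3, every hop is charged, and an agent sees only the messages sent to it.

*Proof.* Run $K=J\lceil\log_4(c_1n\kappa/\epsilon)\rceil=O(\mathcal C/p)$ steps, where $c_1$ is a large absolute constant. Then $\omega_K\le\epsilon/c_1$. The order of the agents, or the route of the token, is drawn with public coins.

1\) Use public coins to round $x^{k+1}$, so that everyone can update the shared state from $q^k$. An integer $z$ can be written in unary with at most $2+z^2$ bits. By Lemma 1, the integer vectors $q^k/s_k$ cost $O(pK)$ bits in expectation. By Markov's inequality, $x^K$ is accurate with probability at least $0.9$.

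2\) The grids are nested, so the token $\zeta^k=(x^k/\alpha,\,n\bar h^k)$ lies in $s_k\mathbb Z^{2p}$. By Lemma 1, its mean squared distance from $\zeta^\star=(x^\star/\alpha,-nx^\star)$ is $O(n^2\omega_k/\alpha)$.

Each agent saves the token it received at its last activation, initially $0$. Since $i_k$ is independent of the past, (4) gives the same bound for each saved copy. Take $\varrho=c_2n\sqrt{K/\alpha}$ with $c_2$ a large absolute constant. By Markov's inequality and a union bound, with probability at least $0.9$, every $\zeta^k$ with $k<K$ is within $\varrho\sqrt p\,s_k$ of the copy saved by agent $i_k$.

As in [17], color $\mathbb Z^{2p}$ so that distinct points within distance $2\varrho\sqrt p$ have different colors. A greedy coloring uses $(O(\varrho))^{2p}$ colors, by a volume count. The sender transmits the color of $\zeta^k/s_k$, which takes $O(p\ell)$ bits. On the event above, the receiver recovers $\zeta^k$ from this color and its saved copy.

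Agent 1 outputs its saved copy of $x$. By (4), this has mean squared error $O(\omega_K)$ in the exactly decoded process, so it is accurate with probability at least $0.9$.

3\) Between activations, forward the color for $\lceil\ln(10nK)/(1-\lambda)\rceil$ steps of the walk. The endpoint is within $1/(10K)$ of uniform in total variation. The activations can therefore be coupled to those of part 2 with failure probability at most $0.1$. The three failure probabilities sum to less than $1/3$. ∎

## IV. Lower Bound for Least Squares

**Theorem 3.** Under (3), every protocol that is $\epsilon$-accurate on least-squares instances has cost $\Omega(p(n+\sqrt{n\kappa})\ln(1/\epsilon))$.

Given such a protocol and a distribution on instances, stop the protocol after ten times its cost and then fix its coins. This yields a deterministic protocol that succeeds with probability at least $1/2$ under the distribution. The inputs leading to any node of its tree form a product set $\mathcal S_1\times\dots\times\mathcal S_n$. Independent inputs therefore remain independent given the node. We ignore nodes of probability zero.

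The first term of the bound is essentially known [12]. We include a proof for the broadcast model.

**Lemma 2.** Under (3), the cost is $\Omega(np\ln(1/\epsilon))$.

*Proof.* Let $\mathcal S$ be a maximal $\epsilon^{1/4}$-separated subset of the unit ball, so that $|\mathcal S|\ge\epsilon^{-p/4}$. Take $A_j=I$, and let the $b_j$ be independent and uniform on $\mathcal S$. Then $x^\star$ is their average.

Fix $j\ne1$, a leaf, and all inputs except $b_j$. This fixes $\hat x$. Since $\epsilon^{1/4}/n>2\sqrt\epsilon$, at most one value of $b_j$ leads to success. Hence $\mathbb E[1/|\mathcal S_j|]\ge1/2$, and so $\Pr(|\mathcal S_j|\le3)\ge1/3$. The entropy of the leaf is therefore
$$\mathbb E\sum_j\log_2\frac{|\mathcal S|}{|\mathcal S_j|}\ge\frac{n-1}3\log_2\frac{|\mathcal S|}3 .$$
This entropy is at most the depth of the tree. ∎

Lemma 2 proves Theorem 3 when $\kappa<4\cdot10^4n$. From now on let $\kappa\ge4\cdot10^4n$, and put $\Lambda=1/\epsilon$. Then $\Lambda>10^{60}$ and $n\kappa\le\Lambda^{1/12}$. By using only $n\lfloor p/n\rfloor$ coordinates, we may assume that $n$ divides $p$ and that $p\ge64\Lambda^{220}$.

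### A. The hard instance

Let $P_1,\dots,P_n$ be the orthogonal projectors onto independent, uniformly random subspaces of dimension $p/n$. Fix a unit vector $e$, and set
$$\tau=1/n,\qquad A_j=(I+(\kappa-1)P_j)^{1/2},\qquad b_j=A_j^{-1}e .$$
Define $\delta\in(0,1)$ and $w$ by
$$\frac{1-\delta}{\delta^2}=(\kappa-1)\tau(1-\tau),\qquad w=\frac{1-\delta}{1-\tau}.$$
Then $w/\delta^2=(\kappa-1)/n$, and
$$\delta\le2\sqrt{n/\kappa}\le0.01,\quad n/\delta^2\le2\kappa,\quad0.99\le w\le2,\quad w+\delta=1+w\tau\le2. \tag{5}$$
The minimizer satisfies $Hx^\star=e$, where $H=I+(w/\delta^2)\sum_jP_j\preceq\kappa I$.

We append a verification step to the deterministic protocol. Using a $\sqrt\epsilon$-net of the unit ball, agent 1 writes a point $\tilde x$ within $\sqrt\epsilon$ of the projection of $\hat x$ onto the ball. Each agent $j$ then writes a point $a_j$ with
$$\|a_j-P_j\tilde x\|\le\sqrt\epsilon. \tag{6}$$
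This adds $O(np\ln\Lambda)$ bits. By Lemma 2, the depth $T$ of the resulting tree is at most a constant times the original cost. It remains to show that $T=\Omega(p\sqrt{n\kappa}\ln\Lambda)$. We may assume $T\le\Lambda p$, since otherwise this is immediate.

### B. Posterior means

At a node of the tree, define
$$\bar P_j=\mathbb E[P_j\mid\mathcal S_j],\qquad B_j=\bar P_j-\tau I,\qquad D_j=\ln\frac1{\Pr(\mathcal S_j)} .$$
We have $0\preceq\bar P_j\preceq I$, and $B_j=0$ at the root. The expectation of $\sum_jD_j$ at the leaf is the entropy of the transcript in nats, so it is at most the expected number of bits.

**Lemma 3.** At every node and for every $j$:

1. $\|B_j\|_F^2\le8D_j/p$.
2. If $F,Q\in\mathbb R^{p\times R}$ satisfy $F^{\mathsf T}F\preceq I$ and $\|F^{\mathsf T}Q\|_F\le\frac12$, then
$$D_j/p\ge\operatorname{tr}(F^{\mathsf T}B_jQ)-\tfrac12\operatorname{tr}(Q^{\mathsf T}\bar P_jQ)-\|F^{\mathsf T}Q\|_F^2 .$$

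We use the parameters
$$\eta=\Lambda^{-2},\qquad\theta=\Lambda^{-5},\qquad N=\lceil\Lambda^{12}\rceil,\qquad\gamma=\Lambda^{-55}.$$
Call a node *clean* if, given the node, $\operatorname{Var}(a^{\mathsf T}P_ja')\le\gamma^2$ for every $j$ and all unit vectors $a,a'$.

**Lemma 4.** The root is clean. After each original bit, its speaker can write extra bits until a clean node is reached, in such a way that the expected total length is at most $2T$. At the leaf of this extended protocol,
$$\mathbb E\sum_jD_j\le2T,\qquad\mathbb E\sum_j\|B_j\|_F^2\le16\Lambda. \tag{7}$$

Both lemmas are proved in Appendix B. We now work with the extended protocol. A *round* is one original bit together with its extra bits. After padding with empty rounds there are $T$ rounds. Each round changes at most one $B_j$.

Let $B_j(t)$ be the value after round $t$. Define checkpoints $t_0=0,t_1,\dots,t_N$ by letting $t_{k+1}$ be the first $t>t_k$ with
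$$\sum_j\|B_j(t)-B_j(t_k)\|_F^2>\theta^2,$$
or $T$ if there is none. Write $B_j^k=B_j(t_k)$, $\bar P_j^k=\tau I+B_j^k$, and $\Delta_j^k=B_j^{k+1}-B_j^k$.

### C. An observer who solves the problem online

Up to a scaling of the unknown, $Hx=e$ is equivalent to the system
$$m_j=-w(P_j-\tau I)u_j,\qquad u_j=e+\sum_{l\ne j}m_l,\qquad j=1,\dots,n.$$
(The form of this equivalence that we need is verified in Lemma 7.) An observer of the blackboard can track the system with $B_j$ in place of $P_j-\tau I$. Starting from $m_j^0=0$, define
$$u_j^k=e+\sum_{l\ne j}m_l^k,\qquad z_j^k=-w\Delta_j^ku_j^k,\qquad m_j^{k+1}=m_j^k+z_j^k. \tag{8}$$
We impose a *cutoff*: if $\|u_j^k\|>\Lambda/2$, we set $z_j^k=0$ instead.

Let $\mathcal Z_k$ be the indexed family consisting of $e$ and all $z_j^i$ with $i<k$. A *partial sum of $\mathcal Z_k$* is the sum of a subfamily. Two partial sums are *disjoint* if their subfamilies are. For example, $m_j^k$ and $u_j^k$ are disjoint partial sums of $\mathcal Z_k$.

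**Lemma 5.** With probability at least $0.9$, we have $t_N=T$ and all of the following.

- **(a)** Disjoint partial sums $a,a'$ of $\mathcal Z_N$ satisfy $|\langle a,a'\rangle|\le\eta$. The squared norm of a partial sum is within $\eta$ of the sum of the squared norms of its terms.
- **(b)** If $k\le k'\le N$ and $a,a'$ are partial sums of $\mathcal Z_k$, then $|a^{\mathsf T}(B_j^{k'}-B_j^k)a'|\le\eta$ for all $j$.
- **(c)** If $k\le N$ and the cutoff is not used before step $k$, then $\|m_j^k+wB_j^ku_j^k\|\le\eta$ for all $j$.

The proof is in Appendix C. Call this event $\mathcal E$. The next three lemmas are deterministic statements on $\mathcal E$.

For scalars, we write $a\approx b$ if $|a-b|\le\Lambda^{-3/2}$. All vectors to which we apply Lemma 5 will have norm at most $\Lambda^{1/4}$. Each use of $\approx$ below hides an error of at most $10^3\eta\Lambda^{1/4}$, which is less than $\Lambda^{-3/2}$. Summed over the agents, such errors are at most $1/\Lambda$.

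Define
$$S_j^k=\sum_{i<k}\|z_j^i\|^2,\qquad S^k=\sum_jS_j^k,\qquad V^k=w(1-\delta)-\delta(2-\delta)S^k,$$
$$v_j^k=w^2(u_j^k)^{\mathsf T}\big(\bar P_j^k-(\bar P_j^k)^2\big)u_j^k\ge0 .$$
Since $P_j^2=P_j$, the number $v_j^k$ is the total posterior variance of the vector $wP_ju_j^k$. The next lemma shows that the sum of these variances is essentially $V^k$. It decreases by only about $2\delta$ per unit of progress $S^k$.

**Lemma 6.** On $\mathcal E$, the cutoff is never used, and for $k\le k'\le N$,
$$S^k\le\frac2\delta,\qquad\Big|\sum_jv_j^k-V^k\Big|\le\frac1\Lambda, \tag{9}$$
$$\sum_jw^2\|(B_j^{k'}-B_j^k)u_j^k\|^2\le V^k+\frac2\Lambda. \tag{10}$$

*Proof.* We prove (9) by induction. If it holds before step $k$, then (a) gives $\|u_j^i\|^2\le3/\delta$ for $i<k$. So the cutoff has not been used, and $S^k\le2/\delta+12n/\delta$. In particular, all partial sums of $\mathcal Z_k$ have norm at most $\Lambda^{1/4}$. Now
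$$\bar P_j-\bar P_j^2=\tau(1-\tau)I+(1-2\tau)B_j-B_j^2. \tag{11}$$
By (a) and (c),
$$\|u_j^k\|^2\approx1+S^k-S_j^k,\qquad\langle u_j^k,B_j^ku_j^k\rangle\approx0,\qquad w^2\|B_j^ku_j^k\|^2\approx S_j^k .$$
Hence $v_j^k\approx w^2\tau(1-\tau)(1+S^k-S_j^k)-S_j^k$. Summed over $j$, the right side is
$$w(1-\delta)+(1-\delta)^2S^k-S^k=V^k .$$
This proves the second part of (9). Since $v_j^k\ge0$, we get $V^k\ge-1/\Lambda$, and so $S^k\le2/\delta$.

For (10), put $u=u_j^k$ and $d=(B_j^{k'}-B_j^k)u$. The matrix (11) is positive semidefinite at checkpoint $k'$, so
$$0\le v_j^k+w^2(1-2\tau)\langle u,d\rangle-2w^2\langle B_j^ku,d\rangle-w^2\|d\|^2 .$$
By (b), $|\langle u,d\rangle|\le\eta$ and $|\langle m_j^k,d\rangle|\le\eta$. Together with (c), this gives $w^2\|d\|^2\le v_j^k+\Lambda^{-3/2}$. Sum over $j$ and use (9). ∎

**Lemma 7.** If $\mathcal E$ occurs and the protocol succeeds, then $V^N\le2\Lambda^{-1/2}$.

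*Proof.* We drop the superscript $N$. The vectors
$$\tilde\xi=\frac{w+\delta}\delta\,\tilde x,\qquad\tilde u_j=\frac{\tilde x}\delta+\frac w{\delta^2}\,a_j$$
are determined by the transcript. The matrix $I-w(P_j-\tau I)=(w+\delta)I-wP_j$ has norm at most $2$, and its product with $I+(w/\delta)P_j$ is $(w+\delta)I$. By (6), every input consistent with the leaf therefore satisfies
$$\|(I-w(P_j-\tau I))\tilde u_j-\tilde\xi\|\le\kappa\sqrt\epsilon .$$
Taking the posterior mean and variance gives
$$\|(I-wB_j)\tilde u_j-\tilde\xi\|\le\kappa\sqrt\epsilon,\qquad w^2\tilde u_j^{\mathsf T}(\bar P_j-\bar P_j^2)\tilde u_j\le\kappa^2\epsilon. \tag{12}$$
Since $n-(n-1)(w+\delta)=\delta$, we also have
$$\sum_j\tilde u_j-(n-1)\tilde\xi=\tilde x+\frac w{\delta^2}\sum_ja_j .$$
On success, $\|\tilde x-x^\star\|\le2\sqrt\epsilon$, so this vector is within $r:=3\kappa\sqrt\epsilon$ of $Hx^\star=e$.

The observer's vectors satisfy nearly the same equations. With $\xi=e+\sum_jm_j$, we have $\sum_ju_j-(n-1)\xi=e$, and (c) gives $\|(I-wB_j)u_j-\xi\|\le\eta$. The differences $\xi'=\tilde\xi-\xi$ and $u_j'=\tilde u_j-u_j$ thus satisfy
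$$(I-wB_j)u_j'=\xi'+r_j,\qquad\sum_ju_j'-(n-1)\xi'=r_0,$$
with $\|r_0\|,\dots,\|r_n\|\le r$.

Let $G_j=(I-wB_j)^{-1}$. Then $(w+\delta)^{-1}I\preceq G_j\preceq\delta^{-1}I$, and
$$\Big(\sum_jG_j-(n-1)I\Big)\xi'=r_0-\sum_jG_jr_j .$$
The matrix on the left is at least $\frac\delta{w+\delta}I\succeq\frac\delta2I$. Hence $\|\xi'\|\le3nr/\delta^2$ and $\|u_j'\|\le4nr/\delta^3$.

Since $w^2(\bar P_j-\bar P_j^2)\preceq I$, (12) yields $\sqrt{v_j}\le5nr/\delta^3$. By (5),
$$\sum_jv_j\le225\,\kappa^2\epsilon\,(n/\delta^2)^3\le1800\,\kappa^5\epsilon\le\kappa^6\epsilon\le\Lambda^{-1/2}.$$
Now apply (9). ∎

### D. The price of progress

We divide the decrease of $V^k$ into phases and show that each phase costs $\Omega(np)$ bits.

**Lemma 8.** If $\mathcal E$ occurs and $V^N\le2\Lambda^{-1/2}$, then at the leaf
$$\sum_jD_j\ge\frac{npR}{300},\qquad R:=\Big\lceil\frac{\ln\Lambda}{100\,\delta}\Big\rceil .$$

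*Proof.* **Step 1: there are $R$ phases.** Let $k_0=0$, and let $k_{a+1}$ be the first $k$ with $S^k-S^{k_a}\ge8V^{k_a}$. Put $\nu_a=S^{k_{a+1}}-S^{k_a}$. We claim that for $0\le a<R$, the index $k_{a+1}\le N$ exists and
$$V^{k_a}\ge\tfrac12\exp(-25\delta a)\ge\tfrac12\Lambda^{-1/4},\qquad8V^{k_a}\le\nu_a\le10V^{k_a}. \tag{13}$$
The bound on $V^{k_a}$ holds for $a=0$. Assume it for some $a<R$. If $k_{a+1}$ did not exist, then $V^N\ge(1-16\delta)V^{k_a}>2\Lambda^{-1/2}$, contrary to the hypothesis. By (10) with $k'=k+1$, a step $k\ge k_a$ increases $S$ by at most $V^k+2/\Lambda\le2V^{k_a}$. Thus $\nu_a\le10V^{k_a}$, and
$$V^{k_{a+1}}\ge(1-20\delta)V^{k_a}\ge\exp(-25\delta)\,V^{k_a}.$$
This proves the claim.

**Step 2: each phase reveals the action of the matrices on new directions.** Define
$$M_{ja}=m_j^{k_{a+1}}-m_j^{k_a},\qquad W_{ja}=u_j^{k_{a+1}}-u_j^{k_a},\qquad\nu_{ja}=S_j^{k_{a+1}}-S_j^{k_a}.$$
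For fixed $j$, the $2R$ vectors $M_{ja},W_{ja}$ are pairwise disjoint partial sums. We show that
$$-\sum_j\langle M_{ja},B_j^NW_{ja}\rangle\ge\frac{\nu_a}6,\qquad\langle W_{ja},\bar P_j^NW_{ja}\rangle\le2\tau\nu_a. \tag{14}$$

Fix $j$ and $a$. Abbreviate $M=M_{ja}$, $W=W_{ja}$, $u=u_j^{k_a}$, $B=B_j^{k_a}$, $B'=B_j^{k_{a+1}}$, and $d_j=(B'-B)u$. Subtracting (c) at the two ends of the phase gives
$$\|wB'W+M+wd_j\|\le2\eta. \tag{15}$$
Take the inner product with $M$, and use (b) to replace $B'$ by $B_j^N$. This gives
$$-w\langle M,B_j^NW\rangle\approx\nu_{ja}+w\langle M,d_j\rangle .$$
By (10) and (13), $\sum_jw^2\|d_j\|^2\le2V^{k_a}\le\nu_a/4$. Also $\sum_j\|M_{ja}\|^2\le\nu_a+n\eta$. By Cauchy–Schwarz,
$$-w\sum_j\langle M_{ja},B_j^NW_{ja}\rangle\ge\nu_a-\frac{\nu_a+n\eta}2-\frac1\Lambda\ge\frac{\nu_a}3 .$$
As $w\le2$, the first part of (14) follows.

Next take the inner product of the vector in (15) with $u$. By (a) and (b), this gives $\langle u,B'W\rangle\approx0$. By (a) and (c), $\langle W,Bu\rangle\approx0$. Since $B'$ is symmetric, $\langle W,d_j\rangle\approx0$. Taking the inner product with $W$ in (15), and using (a) and (b), now gives $\langle W,B_j^NW\rangle\approx0$. Finally, $\|W\|^2\le\nu_a+\eta$ and $\nu_a\ge4\Lambda^{-1/4}$, so the second part of (14) follows.

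**Step 3: conversion to information.** Put $\sigma_{ja}^2=\nu_{ja}+\nu_a/n$, so that $\sum_j\sigma_{ja}^2=2\nu_a$. Let $F_j$ and $Q_j$ have columns
$$\frac{M_{ja}}{\sigma_{ja}}\qquad\text{and}\qquad-\frac{n\,\sigma_{ja}}{24\,\nu_a}\,W_{ja},\qquad0\le a<R,$$
respectively.

Note that $R\le\Lambda^{1/8}$. By (a), the Gram matrix of the $M_{ja}$ is at most $\operatorname{diag}(\nu_{ja})+R\eta I\preceq\operatorname{diag}(\sigma_{ja}^2)$. Hence $F_j^{\mathsf T}F_j\preceq I$. Each entry of $F_j^{\mathsf T}Q_j$ has modulus at most $n^{3/2}\Lambda^{1/4}\eta$, so $\|F_j^{\mathsf T}Q_j\|_F\le1/\Lambda$. By (14),
$$\sum_j\operatorname{tr}(F_j^{\mathsf T}B_j^NQ_j)\ge\frac{nR}{144},\qquad\sum_j\operatorname{tr}(Q_j^{\mathsf T}\bar P_j^NQ_j)\le\sum_a\frac{n^2\cdot2\nu_a\cdot2\tau\nu_a}{576\,\nu_a^2}=\frac{nR}{144}.$$
Checkpoint $N$ is the leaf, because $t_N=T$. Part 2 of Lemma 3 gives
$$\frac1p\sum_jD_j\ge\frac{nR}{288}-\frac n{\Lambda^2}\ge\frac{nR}{300}.\qquad∎$$

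*Proof of Theorem 3.* With probability at least $0.4$, the event $\mathcal E$ occurs and the protocol succeeds. Each $D_j$ is nonnegative. By (7) and Lemmas 7 and 8,
$$2T\ge0.4\cdot\frac{np}{300}\cdot\frac{\ln\Lambda}{100\,\delta}.$$
By (5), $n/\delta\ge\frac12\sqrt{n\kappa}$. Thus $T=\Omega(p\sqrt{n\kappa}\ln\Lambda)$. Together with Lemma 2, this proves the theorem. ∎

## V. Communication Analysis

*Proof of Theorem 1.* Under (3), $\ln(n\kappa/\epsilon)=O(\ln(1/\epsilon))$. Least-squares instances satisfy Assumption 1. Combine Theorem 3 with part 1 of Theorem 2. ∎

### A. Communication on different graphs

Assume (3). Theorem 3 applies on every graph, so we can compare a token with the best possible algorithm.

**Example 1 (Complete graph).** By part 2 of Theorem 2, a uniformly random token is within a factor $O(\ell)$ of optimal. Broadcast, local solves, second-order information and compression cannot together save more than this factor in the worst case.

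**Example 2 (Expanders).** Suppose that the graph supports a symmetric walk with $1-\lambda$ bounded below by a positive constant. By part 3 of Theorem 2, the token is within a factor $O(\ell^2)$ of optimal, even if the degrees are bounded.

### B. Dependence on the global condition number

The question in [12] concerns the conditioning of the average loss. Our instance gives a sharp bound in this parameter too.

**Corollary 1.** In (2), replace the bounds $A_i^{\mathsf T}A_i\preceq\kappa I$ by $\frac1n\sum_iA_i^{\mathsf T}A_i\preceq\chi I$, where $\chi\ge1$. If $\epsilon\le(n^2\chi)^{-12}$ and $p\ge\epsilon^{-221}$, then the least cost of an $\epsilon$-accurate protocol is $\Theta(np\sqrt\chi\ln(1/\epsilon))$.

*Proof.* Each $A_i^{\mathsf T}A_i$ is at most $n\chi I$, so Theorem 2 gives the upper bound.

For the lower bound, let $P_j$ project onto the row space of a $(p/n)\times p$ standard Gaussian matrix $X_j$, and let $X$ stack the $X_j$. For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $s_{\max}>\sqrt b+\sqrt a+t$ and $s_{\min}<\sqrt b-\sqrt a-t$ has probability at most $\exp(-t^2/2)$ [20]. Take $t=0.04\sqrt p$. With probability at least $0.99$,
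$$\sum_jP_j\preceq\frac{X^{\mathsf T}X}{\min_js_{\min}(X_j)^2}\preceq67I .$$
So for $\kappa=1+n(\chi-1)/67$, the instance of §IV-A lies in the present class with probability at least $0.99$. The instances of Lemma 2 always do. The truncated protocol still succeeds with probability at least $0.99(\frac23-\frac1{10})>\frac12$. The proof of Theorem 3 therefore applies, and $n+\sqrt{n\kappa}\ge n\sqrt{\chi/67}$. ∎

## VI. Conclusion

For high accuracy and high dimension, as specified in (3), decentralized least squares takes $\Theta(p(n+\sqrt{n\kappa})\ln(1/\epsilon))$ bits over a broadcast channel. The lower bound makes no assumption about the algorithm. On graphs that support a symmetric walk with a constant spectral gap, one random-walk token attains it up to logarithmic factors. We have not determined whether those factors are necessary, or the smallest dimension in which the bound holds.

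## Appendix A: Proof of Lemma 1

Let $\mathsf D_i(a,b)=\phi_i(a)-\phi_i(b)-\langle\nabla\phi_i(b),a-b\rangle$. Convexity and smoothness give $\mathsf D_i(a,b)\ge\|\nabla\phi_i(a)-\nabla\phi_i(b)\|^2/(2\kappa)$.

Fix a step $k$ and drop its index. Primes denote values after the step, and $\mathbb E_k$ is expectation given the past. For every $i$, put
$$\tilde y_i=\frac{x+\beta y_i}{1+\beta},\quad g_i=\nabla\phi_i(y_i),\quad\tilde g_i=\nabla\phi_i(\tilde y_i),\quad g_i^\star=\nabla\phi_i(x^\star).$$
The average of the $g_i^\star$ is $-x^\star$. Let $\tilde g$ be the average of the $\tilde g_i$, and define
$$\mathcal D=\frac1n\sum_i\mathsf D_i(y_i,x^\star),\quad\Gamma=\frac1n\sum_i\|\tilde g_i-g_i\|^2,\quad\mathcal H=\frac1n\sum_i\|g_i-h_i\|^2,$$
$$\Psi=\Big(1+\frac1{2\alpha}\Big)\|x-x^\star\|^2+\langle\bar h+x^\star,x-x^\star\rangle+n(1+\beta)\mathcal D .$$
Unbiased rounding gives
$$\mathbb E_kq=\tilde g-\bar h,\quad\mathbb E_k\|q\|^2\le2\Gamma+2\mathcal H+4\omega,\quad\mathbb E_k\mathcal H'\le\Big(1-\frac1n\Big)\mathcal H+\frac{4\omega}n. \tag{16}$$
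Since $\mathcal H_0\le\kappa$, (4) yields $\mathbb E\mathcal H_k\le8\omega_k$.

*The local update.* Write $x-x^\star=(\tilde y_i-x^\star)+\beta(\tilde y_i-y_i)$. The three-point identity for $\mathsf D_i$ gives
$$\langle\tilde g_i-g_i^\star,x-x^\star\rangle\ge(1+\beta)\mathsf D_i(\tilde y_i,x^\star)-\beta\mathsf D_i(y_i,x^\star)+\beta\mathsf D_i(y_i,\tilde y_i).$$
Averaging over $i$, and using $\beta/(2\kappa)=2\alpha$, we get
$$\langle\tilde g+x^\star,x-x^\star\rangle\ge n(1+\beta)(\mathbb E_k\mathcal D'-\mathcal D)+\mathcal D+2\alpha\Gamma. \tag{17}$$

*The shared update.* Let $x^+$ be $x'$ before rounding, so that $\bar h'+q+x^+=(x-x^+)/\alpha$. Then
$$\langle\bar h'+q+x^\star,x^+-x^\star\rangle=\frac{\|x-x^\star\|^2-\|x^+-x\|^2}{2\alpha}-\Big(1+\frac1{2\alpha}\Big)\|x^+-x^\star\|^2 .$$
On the left, use
$$\langle q,x^+-x^\star\rangle\ge\langle q,x-x^\star\rangle-\frac\alpha2\|q\|^2-\frac{\|x^+-x\|^2}{2\alpha}.$$
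Rounding $x^+$ is unbiased and has variance at most $4\alpha^2\omega$. Taking expectations and applying (16), (17) and $\alpha\le\frac12$ gives
$$\mathbb E_k\Psi'\le\Psi-\|x-x^\star\|^2-\mathcal D-\alpha\Gamma+\alpha\mathcal H+6\alpha\omega. \tag{18}$$

*Contraction.* We have $\|\bar h+x^\star\|^2\le2\mathcal H+4\kappa\mathcal D$. So the inner product in $\Psi$ has modulus at most $\frac1{4\alpha}\|x-x^\star\|^2+2\alpha\mathcal H+\beta\mathcal D$. Since $2\beta\le n(1+\beta)\le4/\alpha$,
$$\frac{\|x-x^\star\|^2}{4\alpha}+\beta\mathcal D-2\alpha\mathcal H\le\Psi\le\frac6\alpha\big(\|x-x^\star\|^2+\mathcal D\big)+2\alpha\mathcal H. \tag{19}$$
Combining (18), (19) and $\mathbb E\mathcal H_k\le8\omega_k$, we obtain
$$\mathbb E\Psi_{k+1}\le(1-\alpha/6)\,\mathbb E\Psi_k-\alpha\,\mathbb E\Gamma_k+24\alpha\omega_k. \tag{20}$$

Initially $\mathcal D_0\le f(0)-f(x^\star)\le\frac12$, so $\Psi_0\le9/\alpha+\kappa\le19\,\omega_0$. By (20) and induction, $\mathbb E\Psi_k\le288\,\omega_k$. The left side of (19) then gives $\mathbb E\|x^k-x^\star\|^2=O(\alpha\omega_k)$ and $4\kappa\,\mathbb E\mathcal D_k=O(\omega_k/\alpha)$. This proves the first two claims.

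The numbers $\psi_k=\mathbb E\Psi_k/\omega_k$ lie in $[-8,288]$. So (20) implies $\alpha\,\mathbb E\Gamma_k/\omega_k\le\psi_k-\psi_{k+1}+O(\alpha)$. Summing gives
$$\sum_{k<K}\mathbb E\Gamma_k/\omega_k=O(1/\alpha+K)=O(K).$$
The third claim follows from (16) and $s_k^2\ge4\omega_k/p$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Drop the index $j$. Realize $P$ as the projector onto the row space of a $\tau p\times p$ standard Gaussian matrix $X$. Rotation invariance gives $\mathbb E[X^{\mathsf T}X\mid P]=pP$. Let $\Theta$ be symmetric with $2\Theta\prec I$. By Jensen's inequality,
$$\exp(p\operatorname{tr}\Theta\bar P)\le\mathbb E\big[\exp(\operatorname{tr}\Theta X^{\mathsf T}X)\mid\mathcal S\big]\le\exp(D)\det(I-2\Theta)^{-\tau p/2}.$$
That is,
$$D/p\ge\operatorname{tr}(\Theta\bar P)+\frac\tau2\ln\det(I-2\Theta). \tag{21}$$

For part 1, take $\Theta=B/4$, and use $\ln(1-t)\ge-t-t^2$ for $|t|\le\frac12$. This gives $D/p\ge(\frac14-\frac\tau8)\|B\|_F^2\ge\frac18\|B\|_F^2$.

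For part 2, take $2\Theta=FQ^{\mathsf T}+QF^{\mathsf T}-QQ^{\mathsf T}$. Then
$$I-2\Theta=(I-QF^{\mathsf T})(I-FQ^{\mathsf T})+Q(I-F^{\mathsf T}F)Q^{\mathsf T}\succ0 .$$
Therefore
$$\tfrac12\ln\det(I-2\Theta)\ge\ln|\det(I-F^{\mathsf T}Q)|\ge-\operatorname{tr}(F^{\mathsf T}Q)-\|F^{\mathsf T}Q\|_F^2 .$$
The last step uses the power series of the logarithm and $|\operatorname{tr}Y^k|\le\|Y\|_F^k$ for $k\ge2$. Substitute into (21). The terms $\tau\operatorname{tr}(F^{\mathsf T}Q)$ cancel, and the claim follows. ∎

*Proof of Lemma 4.* At a node that is not clean, choose $Y=a^{\mathsf T}P_ja'$, with unit $a,a'$, whose conditional variance exceeds $\gamma^2$. Agent $j$ writes whether $Y$ exceeds its conditional mean $\bar Y$. Since $|Y-\bar Y|\le2$, the resulting change in the conditional mean has expected modulus $\mathbb E|Y-\bar Y|\ge\gamma^2/2$. So the increment of $B_j$ has expected squared Frobenius norm at least $\gamma^4/4\ge16/p$.

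By part 1 of Lemma 3, a single bit at the root cannot produce such an increment. Hence the root is clean.

After each original bit, repeat this operation until the node is clean. Only the last speaker writes, because the other posteriors have not changed. Let $L_t$ be the number of extra bits among the first $t$ bits. The $B_j$ are martingales, so their increments are orthogonal. Applying Lemma 3 to the tree truncated at depth $t$ gives
$$\frac{16}p\,\mathbb EL_t\le\mathbb E\sum_j\|B_j\|_F^2\le\frac8p\,(T+\mathbb EL_t).$$
Thus $\mathbb EL_t\le T$ for all $t$. The protocol stops almost surely, and its expected length is at most $2T$. This gives the first bound in (7). The second follows from Lemma 3 and $T\le\Lambda p$. ∎

## Appendix C: Proof of Lemma 5

Let $\mathbb E_k$ be expectation given the node at checkpoint $k$. This node is clean. Orthogonality of martingale increments and (7) give
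$$\sum_{k<N}\mathbb E\sum_j\|\Delta_j^k\|_F^2\le16\Lambda,\qquad\mathbb E\|B_j^k\|_F^2\le16\Lambda. \tag{22}$$
If $t_N<T$, then $\sum_j\|\Delta_j^k\|_F^2>\theta^2$ for every $k<N$. Hence $\Pr(t_N<T)\le16\Lambda/(N\theta^2)\le16/\Lambda$.

*Two moment bounds.* Put $Z_j=P_j-\bar P_j^k$, so that $\|Z_j\|\le1$. For $k'\ge k$ we have $B_j^{k'}-B_j^k=\mathbb E_{k'}Z_j$. For $j\ne l$, conditional independence gives $\Delta_j^k\Delta_l^k=\mathbb E_{k+1}[Z_jZ_l]$. It follows that
$$\mathbb E_k\Delta_j^k=0,\qquad\mathbb E_k[\Delta_j^k\Delta_l^k]=0. \tag{23}$$
Let $a,a'$ be determined at checkpoint $k$. Jensen's inequality and cleanliness give
$$\mathbb E_k\big(a^{\mathsf T}(B_j^{k'}-B_j^k)a'\big)^2\le\gamma^2\|a\|^2\|a'\|^2, \tag{24}$$
$$\mathbb E_k\langle\Delta_j^ka,\Delta_l^ka'\rangle^2\le\mathbb E_k(a^{\mathsf T}Z_jZ_la')^2\le\gamma^2\|a\|^2\|a'\|^2. \tag{25}$$
For the last inequality, condition also on $Z_l$, which is independent of $Z_j$ given the node.

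*Parts (a) and (b).* By the cutoff, every member of $\mathcal Z_N$ has norm at most $\Lambda$. Consider the following quantities:

- the inner products of two distinct members of $\mathcal Z_N$;
- the numbers $a^{\mathsf T}(B_j^{k'}-B_j^k)a'$, where $k\le k'\le N$ and $a,a'$ are members of $\mathcal Z_k$.

By (24) and (25), each has second moment at most $\gamma^2\Lambda^4$. There are at most $\Lambda^{50}$ of them. By Chebyshev's inequality, all have modulus at most $\Lambda^{-27}$, except with probability at most $\gamma^2\Lambda^{108}=\Lambda^{-2}$. Expanding two partial sums produces at most $(nN+1)^2\le\Lambda^{25}$ such terms. This proves (a) and (b).

*Part (c).* Define
$$\rho_j^0=0,\qquad\rho_j^{k+1}=\rho_j^k+wB_j^{k+1}\sum_{l\ne j}z_l^k .$$
By (8), $\rho_j^k=m_j^k+wB_j^ku_j^k$ as long as the cutoff has not been used. By (23), $\rho_j^k$ is a martingale.

Split $B_j^{k+1}z_l^k=B_j^kz_l^k+\Delta_j^kz_l^k$. Applying (24) to the rows of $B_j^k$ gives
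$$\mathbb E_k\|B_j^kz_l^k\|^2\le\gamma^2\Lambda^2\|B_j^k\|_F^2 .$$
The last round before a checkpoint changes the posterior of only one agent. So all but at most one of the $\Delta_i^k$ have Frobenius norm at most $\theta$. For $j\ne l$, this gives
$$\|\Delta_j^kz_l^k\|^2\le\Lambda^2\|\Delta_j^k\|^2\|\Delta_l^k\|^2\le\Lambda^2\theta^2\sum_i\|\Delta_i^k\|_F^2 .$$
Summing the squared increments and using (22), we get
$$\mathbb E\|\rho_j^N\|^2\le8n^2\Lambda^2\cdot16\Lambda\,(N\gamma^2+\theta^2)\le256\,n^2\Lambda^{-7}.$$
By Doob's inequality and a union bound over $j$, all $\|\rho_j^k\|$ are at most $\eta$, except with probability at most $256\,n^3\Lambda^{-3}\le\Lambda^{-2}$.

The total failure probability is at most $16/\Lambda+2/\Lambda^2<0.1$. ∎
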